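# How Large Can a Causal Excursion Effect Be? Sharp Limits for Binary Outcomes in Overlapping Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many micro-randomized trials the proximal outcome is whether an event occurs within $\Delta$ decision points of a randomization, and the primary estimand is the marginal causal excursion effect of Qian et al. (2021). This effect is customarily treated as a free parameter. We ask which values it can take. For a constant randomization probability $p$, and with no assumption on delayed effects, we describe exactly which curves of risks and of relative risks a long trial can sustain across window lengths. The relative risks are variation dependent, and one treatment can postpone the next event by at most $1/p$ decision points on average. For a single window we prove an inequality for potential outcomes that holds under every protocol. It yields a sharp ceiling: if treatment changes the hazard of a rare event by at most a factor $1+\delta$, then in a long trial the relative risk is within a factor $1+\delta\{1-(1-p)^\Delta\}/(p\Delta)$ of one. We then find the minimax risk for estimating the effect, up to absolute constants. It eventually decreases in $\Delta$, although the inverse probability weights grow exponentially. Finally, we bound the local power of every test under every protocol. When a treatment acts for exactly one window, per-decision weighting with $p=1-2^{-1/\Delta}$ attains the bound.

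## 1 Introduction

Mobile health interventions reach people many times during ordinary life, usually as prompts on a phone or a wearable device. A micro-randomized trial (MRT) evaluates such prompts by randomizing each participant at a long sequence of decision points and recording a proximal outcome after each one. Often the outcome is whether some event, such as a stress episode or a visit to an app, occurs in a window that spans several decision points. Neighboring windows then overlap.

Qian et al. (2021) defined the causal excursion effect for such outcomes. It compares treating now with not treating now, where both arms follow the trial's protocol in the past and receive nothing for the rest of the window. Its fully marginal version is the usual target of the primary analysis. Investigators choose a value for it when sizing a trial, and they compare its estimates across window lengths to judge how long a treatment lasts.

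Both uses raise a question that seems not to have been asked: which values of the effect are possible? The two arms are not independent of each other. The control excursion at a decision point is the treated excursion that began at the most recent treatment, viewed through a later window. Averaged over a long trial, the effect therefore compares a process with a shifted copy of itself.

Our first contribution is a complete description of the constraints that this creates across window lengths. It needs no assumption beyond the design. Our second contribution is a sharp ceiling for a single window in terms of the potency of the treatment. Our third contribution is to derive the consequences for estimation and design: the minimax risk, an upper bound on power, and a randomization probability that attains this bound.

## 2 Preliminaries

### 2.1 Micro-randomized trials with overlapping windows

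In Sense2Stop, decision points are one minute apart and the outcome is whether a stress episode occurs in the next $\Delta=120$ minutes (Qian et al., 2021). In Drink Less, a notification was sent with probability $0.6$ on each of 30 days. Bao et al. (2025) analyzed whether the app was opened within $\Delta$ days, for $\Delta=1,\ldots,5$. At the longest of these windows, a single day belongs to the windows of three notifications on average.

### 2.2 Related literature and our contribution

Excursion effects for continuous outcomes are due to Boruvka et al. (2018) and, for windows that span several decision points, Dempsey et al. (2020). Dempsey et al. (2020) and Qian et al. (2021) both warn that weighting becomes unstable when long untreated stretches are rare. The closest earlier work is Bao et al. (2025). They reduce the variance by stopping the weights at the first event, adapting an idea of Precup et al. (2000). The estimator studied below is theirs. Their asymptotic theory holds $p$, $\Delta$ and the length of the trial fixed. Cheng et al. (2026) derive efficiency bounds under working assumptions, and Cohn et al. (2023) and Lin and Qian (2026) give sample size formulas, in each case for $\Delta=1$.

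Variation independence for relative risk models was studied by Richardson et al. (2017). Guo et al. (2021) showed that the excursion effect can change sign with $p$. They also argued that effects at different times and window lengths are variation independent when the outcome is indexed by the end of the window. Our results do not contradict theirs. We show that the conclusion fails for sliding windows in long trials in which events keep occurring.

Our starting point is that treatment blips telescope. This is basic to structural nested mean models (Robins, 1994), and it appears in reinforcement learning as the performance difference lemma (Kakade and Langford, 2002). Here each blip has a different outcome, so the sum does not collapse, and the results come from analyzing what remains. To our knowledge Theorems 1–6 are new.

## 3 Definition and assumptions

### 3.1 Notation and observed data

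Windows start at decision points $t=1,\ldots,T$. Individuals are followed and randomized until the last window under consideration closes. Let $A_t\in\{0,1\}$ be the treatment, $X_t$ the information collected just before it, and $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$ the history. An overbar denotes a sequence, as in $\bar A_t=(A_1,\ldots,A_t)$. The $n$ individuals are independent and identically distributed, and $\mathbb P_n$ averages over them.

Let $R_t$, a binary function of $X_{t+1}$, indicate an event between decision points $t$ and $t+1$. The proximal outcome is
$$Y_{t,\Delta}=\max(R_t,\ldots,R_{t+\Delta-1}).$$

A protocol specifies $p_t(H_t)=\Pr(A_t=1\mid H_t)$, which is zero when the individual is unavailable. The *constant protocol* has $p_t\equiv p\in(0,1)$. We write
$$q=1-p,\qquad c=c(p,\Delta)=\frac{1-q^\Delta}{p\Delta}.$$
We call $c$ the *dilution factor*. It equals $1$ when $\Delta=1$ and never exceeds $\min\{1,1/(p\Delta)\}$.

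### 3.2 Potential outcomes and causal excursion effect

Let $R_s(\bar a)$ and $Y_{t,\Delta}(\bar a)$ be the potential outcomes under a treatment sequence $\bar a$. They depend only on treatments given before they are observed. For $a\in\{0,1\}$ define
$$\mu_a(\Delta)=\frac1T\sum_{t=1}^TE\{Y_{t,\Delta}(\bar A_{t-1},a,\bar 0)\},\qquad \beta_\Delta=\log\frac{\mu_1(\Delta)}{\mu_0(\Delta)},$$
with $\mu_a(0)=0$. If the fully marginal effect of Qian et al. (2021) is constant in $t$, it equals $\beta_\Delta$. Otherwise $\beta_\Delta$ is its time-averaged version. We omit $\Delta$ when it is fixed.

### 3.3 Identification of parameters

The following assumptions are in force throughout.

**Assumption 1 (Consistency).** The observed data are the potential outcomes under the assigned treatments.

**Assumption 2 (Sequential randomization).** Given $H_t$, the treatment $A_t$ is independent of the potential outcomes.

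Under the constant protocol the treatments are thus independent of one another and of the potential outcomes. Put $W_{t,s}=\prod_{j=t}^s(1-A_j)/q$, with empty products equal to $1$, and
$$\tilde Y_t=\sum_{s=t}^{t+\Delta-1}W_{t+1,s}\,R_s\prod_{j=t}^{s-1}(1-R_j).$$
On the event $\{A_t=a,\ W_{t+1,s}>0\}$, the variables $R_t,\ldots,R_s$ equal their values under $(\bar A_{t-1},a,\bar 0)$. Hence, as in Bao et al. (2025),
$$\hat\mu_1=\mathbb P_n\frac1T\sum_{t=1}^T\frac{A_t}{p}\tilde Y_t,\qquad \hat\mu_0=\mathbb P_n\frac1T\sum_{t=1}^T\frac{1-A_t}{q}\tilde Y_t\tag{1}$$
are unbiased for $\mu_1$ and $\mu_0$. In particular, both parameters are determined by the distribution of the observed data.

## 4 The effects that a long trial can sustain

Fix the constant protocol and a longest window $K$. Let $G,F\in[0,1]^K$ be candidate risk curves for the treated and control excursions, and put $F_0=0$. Call $(G,F)$ *balanced* if both curves are nondecreasing and the numbers
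$$h_\Delta=pG_\Delta+qF_\Delta-F_{\Delta-1}$$
satisfy $h_1\ge h_2\ge\cdots\ge h_K\ge0$. In Appendix A we prove the following result.

**Theorem 1.**

(i) In any trial there are numbers $h_1\ge\cdots\ge h_K\ge0$ such that
$$|p\mu_1(\Delta)+q\mu_0(\Delta)-\mu_0(\Delta-1)-h_\Delta|\le 1/T,\qquad 1\le\Delta\le K.$$
Consequently every limit of $(\mu_1,\mu_0)$ along trials with $T\to\infty$ is balanced.

(ii) Conversely, for every balanced pair and every $T$ there is a trial in which, for all $t\le T$ and $\Delta\le K$,
$$E\{Y_{t,\Delta}(\bar A_{t-1},1,\bar0)\}=G_\Delta,\qquad E\{Y_{t,\Delta}(\bar A_{t-1},0,\bar0)\}=F_\Delta.$$

**Corollary 1.** In any trial,
$$\frac1K\sum_{\Delta=1}^K\{\mu_0(\Delta)-\mu_1(\Delta)\}_+\le c(p,K)\,\mu_0(K)+\frac1{pT}.$$
The constant $c(p,K)$ cannot be reduced.

**Remark 1.** The sum $\sum_{\Delta\le K}\{\mu_0(\Delta)-\mu_1(\Delta)\}$ is the mean time by which a treatment postpones the next event, with waiting times truncated at $K+1$. It is at most $(1+K/T)/p$. However potent a treatment is, in a long trial it cannot be credited with more delay than the mean gap between treatments.

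**Remark 2.** When $G=F$, balance says that $F$ is concave. This is the property of waiting times in a stationary process that underlies the formula of Kac (1947). For any balanced pair with concave $F$, the condition $h_\Delta\ge0$ gives $G_\Delta\ge\{1-1/(p\Delta)\}F_\Delta$. A larger protective effect requires first events to become more frequent at some lag after treatment is withdrawn.

A relative risk model specifies only the ratios $r_\Delta=G_\Delta/F_\Delta$. The unknown baseline can be eliminated in closed form. Given $r_1,\ldots,r_K>0$, define
$$M_0=0,\qquad M_\Delta=\frac{1+M_{\Delta-1}}{q+pr_\Delta}.$$
The next theorem is proved in Appendix B.

**Theorem 2.**

(i) Suppose $M_\Delta$ and $r_\Delta M_\Delta$ are both nondecreasing on $1\le\Delta\le K$. Then for every $T$ there is a trial whose excursion relative risks equal $r_1,\ldots,r_K$ at every decision point, and in which $E(R_t)$ is a positive constant not depending on $t$ or $T$.

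(ii) Otherwise there is a finite $C=C(p,r)$ such that every trial, of any length, with $\beta_\Delta=\log r_\Delta$ for all $\Delta\le K$ has $\sum_{t=1}^TE(R_t)\le C$.

**Remark 3.** For $K=2$ the condition is $qr_1/(1+q)\le r_2\le r_1+1/p$. Innocent-looking curves can fail it. With $p=0.6$, the curve $r=(1.2,1.4,1.6,1.8,2.0)$ gives $M\approx(0.89,1.53,1.86,1.93,1.83)$. No mechanism sustains these relative risks unless the expected number of events per participant stays bounded as the trial lengthens.

## 5 A sharp ceiling for a single window

Now fix $\Delta$, and let
$$\tau_t=Y_{t,\Delta}(\bar A_{t-1},1,\bar0)-Y_{t,\Delta}(\bar A_{t-1},0,\bar0).$$
Call a time $s$ *modifiable* if $R_s(\bar a)$ is not the same for all $\bar a$. Such a time lies in up to $\Delta$ windows and can influence each of them. We show in Appendix C that the net credit is nevertheless at most one per modifiable time.

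**Theorem 3.** Under any protocol, for every individual and every set $\mathcal J$ of consecutive decision points,
$$\Big|\sum_{t\in\mathcal J}A_t\tau_t\Big|\le\#\{\text{modifiable }s:\ t\le s<t+\Delta\text{ for some }t\in\mathcal J\text{ with }A_t=1\}.$$

Taking expectations shows that $|\sum_tE\{p_t(H_t)\tau_t\}|$ is at most the expected number of modifiable times. This allows history-dependent randomization and availability. To pass to relative risks we bound the potency of treatment.

**Assumption 3 (Bounded potency).** There are a constant $\delta>0$ and positive functions $\ell_1,\ell_2,\ldots$ of $X_1$ such that, for all $s$,
$$\ell_s\le\Pr(R_s=1\mid H_s,A_s)\le(1+\delta)\ell_s.$$

In Theorem 4, $X_1$ may contain unrecorded variables, so the baseline hazard can vary freely across people and times. Within the stated range the hazard can depend on the entire history, and treatment effects need never fade.

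Let $\mathcal P(\ell,\delta)$ be the class of distributions that satisfy Assumption 3 with $\ell_s\equiv\ell$, where $(1+\delta)\ell\le1$. For $0\le\eta\le\delta$, let $P_\eta$ be the member whose hazard at $s$ is $\ell$ if any of $A_{s-\Delta+1},\ldots,A_s$ equals $1$, and $(1+\eta)\ell$ otherwise. Here $A_{2-\Delta},\ldots,A_0$ are independent Bernoulli$(p)$ variables included in $X_1$. Under $P_\eta$ a treatment protects for exactly one window, and doses do not add.

**Theorem 4.** Under the constant protocol and Assumption 3,
$$|\beta|\le\log(1+\kappa\delta c),\qquad \kappa=\frac{\Delta\sum_{s=1}^{T+\Delta-1}E(\ell_s)}{\sum_{t=1}^TE\{1-\prod_{s=t}^{t+\Delta-1}(1-\ell_s)\}}.\tag{2}$$
On $\mathcal P(\ell,\delta)$ we have $\kappa\le(1+\Delta/T)(1+\ell\Delta)$. Under $P_\eta$,
$$e^{-\beta}\ge1+\eta c\{1-(1+\eta)\ell\}^{\Delta-1}.\tag{3}$$

Thus for rare events and long trials the largest possible value of $|\beta|$ is $\log(1+\delta c)$, for every $p$, $\Delta$ and $\delta$.

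**Remark 4.** The ceiling holds within each stratum of a baseline moderator. For a time-varying context, Theorem 3 applies to each uninterrupted stay in that context, so a moderator that changes quickly can escape it. For example, let the $S_t$ be independent fair coins. Let the hazard be $(1+\delta)\ell$ or $\ell$ according to the value of $S$ at the latest treatment, with a fair coin deciding the initial value. The two treated risks are $1-\{1-(1+\delta)\ell\}^\Delta$ and $1-(1-\ell)^\Delta$, and the control risk in both strata is their mean. The moderated effects are undiluted for every $p$, and they cancel marginally.

**Remark 5.** Suppose the relative risk conditional on the full history is a constant $r$. It is then the marginal relative risk under every constant protocol. Letting $p\to1$ in (2) gives $\delta\ge\Delta\{\max(r,1/r)-1\}/\kappa$. With $\Delta=120$ and $\kappa\approx1$, a conditional relative risk of $0.8$ requires the hazard to range over a factor of about 31.

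**Remark 6.** The dilution factor also limits threshold outcomes, without Assumption 3. Let $R_s\in[0,1]$ measure activity, and let $d(x)$ be the time-averaged excursion risk difference for the outcome that total activity in the window exceeds $x$. Appendix C shows that, under the constant protocol,
$$\frac1\Delta\int_0^\Delta|d(x)|\,dx\le(1+\Delta/T)\,c.$$

## 6 Estimation and testing

Let $\hat\beta=\log(\hat\mu_1/\hat\mu_0)$, with $\log0=-\infty$ and with $\hat\beta=0$ if $\hat\mu_0=0$. This is the per-decision estimator of Bao et al. (2025) without its working model. Put
$$N=nT\ell,\qquad u=q^\Delta.$$
Here $N$ is the expected number of events at the baseline hazard, and $u$ is the probability that a window contains no treatment. We write $\lesssim$ and $\asymp$ for bounds up to absolute constants. Appendix D proves the following.

**Theorem 5.** Suppose $0<\delta\le1$, $\ell\Delta\le1/4$ and $T\ge\Delta$. Under the constant protocol, for all $n\ge1$ and $p\in(0,1)$,
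$$\inf_{\check\beta}\sup_{\mathcal P(\ell,\delta)}E(\check\beta-\beta)^2\asymp c^2\min\Big\{\delta^2,\ \frac{\delta^2}{n}+\frac1{Nu(1-u)}\Big\},$$
where the infimum is over all estimators. The rate is attained by truncating $\hat\beta$ to $[-3\delta c,3\delta c]$.

**Remark 7.** Let $p\le1/2$ and $x=-\log u\ge1$, so that $x\asymp p\Delta$. The rate is then $x^{-2}\{\delta^2/n+\min(\delta^2,e^x/N)\}$. For large $N\delta^2$, the second term peaks at $x=\log(N\delta^2)$ with value $\delta^2/\log^2(N\delta^2)$, and then decreases. The effect is therefore estimable uniformly over these window lengths. Beyond the peak this is only because the ceiling forces it to be small, and the data no longer improve the rate.

For testing we obtain exact constants. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile. The proof is in Appendix E.

**Theorem 6.** Let $n\to\infty$, with $\ell\Delta\to0$, $\Delta/T\to0$, $\delta\to0$ and $\delta\sqrt N\to\gamma\in(0,\infty)$. Consider any sequence of distributions in $\mathcal P(\ell,\delta)$.

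(i) Under constant protocols with $u\to u_0\in(0,1)$,
$$\frac{\hat\beta-\beta}{\sigma}\to \mathcal N(0,1)\ \text{ in distribution},\qquad\sigma=\frac{c}{\sqrt{Nu(1-u)}}.$$
The test of $\beta=0$ that rejects when $\hat\beta<-z_\alpha\sigma$ has asymptotic level $\alpha$. Its power is at most
$$\Phi\{\gamma\sqrt{u_0(1-u_0)}-z_\alpha\}+o(1),$$
with equality under $P_\delta$.

(ii) Under any protocols, consider any test whose level is at most $\alpha+o(1)$ over the members of $\mathcal P(\ell,\delta)$ with constant hazard. Its power is at most $\Phi(\gamma/2-z_\alpha)+o(1)$.

In particular, the test in (i) attains the bound in (ii) under $P_\delta$ when
$$p=p^*=1-2^{-1/\Delta}.$$

**Remark 8.** To reach power $\pi$, the test in (i) asymptotically needs at least
$$N=\frac{(z_\alpha+z_{1-\pi})^2}{\delta^2\,q^\Delta(1-q^\Delta)}$$
events, whatever the pattern of delayed effects. This number suffices under $P_\delta$. It has the form of the formula of Schoenfeld (1983), with $q^\Delta$ as the allocation fraction.

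## 7 Numerical illustration

Table 1 evaluates the formulas at the randomization probability of Drink Less. The entries are limits for rare events and long trials, and are not estimates from that study.

**Table 1.** Dilution and cost at $p=0.6$.

| $\Delta$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Dilution factor $c$ | 1.00 | 0.70 | 0.52 | 0.41 | 0.33 |
| Smallest relative risk if treatment can halve the hazard | 0.50 | 0.59 | 0.66 | 0.71 | 0.75 |
| $p^*$ | 0.50 | 0.29 | 0.21 | 0.16 | 0.13 |
| Events needed under $P_\delta$ for small $\delta$, relative to $p^*$ | 1.04 | 1.86 | 4.17 | 10.0 | 24.7 |

A treatment that halves the hazard throughout a five-day window has an excursion relative risk of $0.75$. An effect that shrinks as the window grows is therefore not, by itself, evidence that the treatment wears off within the window.

## 8 Discussion

When windows overlap, the marginal excursion effect measures what one more dose adds to the doses that the protocol has already supplied. A target effect for a sample size calculation should thus be chosen together with $p$ and $\Delta$, and a proposed curve of effects can be checked with Theorem 2.

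The results have several limitations. They concern time-averaged effects and excursions that withhold treatment. Theorems 5 and 6 assume a common baseline hazard and events that are not frequent within a window. The value $p^*$ maximizes the best attainable power, and another value may be preferable for a treatment whose effect is much shorter than the window. Changing $p$ also changes the estimand, although the hypothesis that treatment does nothing is common to all protocols. We have not determined the attainable set or the minimax risk for effects moderated by a time-varying context. Remark 4 shows that the ceiling does not carry over to them.

## Appendix

### A Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1(i).* Let a superscript $(t)$ denote the potential outcome under $(\bar A_{t-1},\bar0)$, and put $Y_{t,0}=0$. Since $A_t$ is independent of $\bar A_{t-1}$ and the potential outcomes,
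$$p\mu_1(\Delta)+q\mu_0(\Delta)=\frac1T\sum_{t=1}^TE\,Y^{(t+1)}_{t,\Delta}.$$
Define
$$h_\Delta=\frac1T\sum_{t=1}^TE\big\{Y^{(t+1)}_{t,\Delta}-Y^{(t+1)}_{t+1,\Delta-1}\big\}.$$
The difference in braces indicates an event at $t$ followed by none at $t+1,\ldots,t+\Delta-1$. So $h_\Delta$ is nonnegative and nonincreasing. Shifting the index gives
$$\sum_{t=1}^TE\,Y^{(t+1)}_{t+1,\Delta-1}=T\mu_0(\Delta-1)+E\,Y^{(T+1)}_{T+1,\Delta-1}-E\,Y^{(1)}_{1,\Delta-1}.$$
The last two expectations lie in $[0,1]$, which proves the inequality. The curves $\mu_a$ are nondecreasing because $Y_{t,\Delta}$ is nondecreasing in $\Delta$. ∎

*Proof of Theorem 1(ii).* Let $g$ and $f$ be the probability mass functions on $\{1,\ldots,K+1\}$ whose distribution functions at $1,\ldots,K$ are $G$ and $F$. Put $w=pg+qf$. Then
$$w_1=h_1,\qquad f_k=w_{k+1}+h_k-h_{k+1}\quad(k<K).\tag{4}$$

We construct a state $V_t$, starting from $V_1\sim f$. If $A_t=1$, draw $V_t'$ afresh from $g$, and otherwise set $V_t'=V_t$. Let $R_t=\mathbb 1(V_t'=1)$. The next state is chosen as follows.

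- If $2\le V'_t\le K$, set $V_{t+1}=V'_t-1$.
- If $V'_t=1$, set $V_{t+1}=k$ with probability $(h_k-h_{k+1})/h_1$ for each $k<K$.
- In all remaining cases, draw $V_{t+1}$ from $f$ conditioned on $\{K,K+1\}$.

By balance, the probabilities in the second rule are nonnegative and sum to at most one. A rule that is undefined is invoked with probability zero.

If $V_t\sim f$, then $V'_t\sim w$, and (4) gives $\Pr(V_{t+1}=k)=f_k$ for $k<K$. The third rule divides the remaining mass in proportion to $f$. Hence $V_t\sim f$ for all $t$.

If no treatment is given after $t$, the first event from $t$ onward occurs at $t+V'_t-1$ when $V_t'\le K$, and after $t+K-1$ otherwise. Thus $Y_{t,\Delta}=\mathbb 1(V'_t\le\Delta)$ along either excursion. Its mean is $G_\Delta$ under treatment and $F_\Delta$ under control. ∎

*Proof of Corollary 1.* Let $x_\Delta=\{\mu_0(\Delta)-\mu_1(\Delta)\}_+$. Clearly $px_\Delta\le p\mu_0(\Delta)$. Theorem 1(i) also gives $px_\Delta\le\mu_0(\Delta)-\mu_0(\Delta-1)+1/T$. Averaging these bounds with weights $q^{\Delta-1}$ and $1-q^{\Delta-1}$ yields
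$$px_\Delta\le(1-q^\Delta)\mu_0(\Delta)-(1-q^{\Delta-1})\mu_0(\Delta-1)+1/T.$$
Summing over $\Delta$ proves the inequality. The pair $G_\Delta=0$, $F_\Delta=q^{K-\Delta}$ is balanced, has $F_K=1$, and has average risk difference $c(p,K)$. By Theorem 1(ii) it is attained for every $T$. ∎

### B Proof of Theorem 2

Write $\rho_\Delta=q+pr_\Delta$.

For (i), take $F_\Delta=\varepsilon M_\Delta$ and $G_\Delta=r_\Delta F_\Delta$, with $\varepsilon>0$ so small that both curves are at most one. Then $h_\Delta=\rho_\Delta F_\Delta-F_{\Delta-1}=\varepsilon$ for all $\Delta$, so the pair is balanced. The construction in Theorem 1(ii) gives the required trial, with $E(R_t)=w_1=\varepsilon$.

For (ii), suppose no such $C$ exists. Since $\sum_{t\le T}E(R_t)=T\rho_1\mu_0(1)$, there are trials with the given relative risks and $T\mu_0(K)\to\infty$. Along a subsequence, $\mu_0(\cdot)/\mu_0(K)$ converges to some $F$ with $F_K=1$. Both $F_\Delta$ and $r_\Delta F_\Delta$ are nondecreasing. Dividing the inequality of Theorem 1(i) by $\mu_0(K)$ shows that $h_\Delta=\rho_\Delta F_\Delta-F_{\Delta-1}$ is nonnegative and nonincreasing. If $F_1=0$, then all $h_\Delta$ and all $F_\Delta$ would vanish. Hence $F_1>0$.

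We claim that $F_\Delta\ge h_\Delta M_\Delta$. Equality holds at $\Delta=1$, and by induction
$$F_\Delta=\frac{h_\Delta+F_{\Delta-1}}{\rho_\Delta}\ge\frac{h_\Delta+h_{\Delta-1}M_{\Delta-1}}{\rho_\Delta}\ge h_\Delta M_\Delta.$$
For $\Delta\ge2$ it follows that $h_\Delta\le h_{\Delta-1}\le F_{\Delta-1}/M_{\Delta-1}$. Therefore
$$\max\Big(1,\frac{r_{\Delta-1}}{r_\Delta}\Big)\le\frac{F_\Delta}{F_{\Delta-1}}=\frac{1+h_\Delta/F_{\Delta-1}}{\rho_\Delta}\le\frac{1+1/M_{\Delta-1}}{\rho_\Delta}=\frac{M_\Delta}{M_{\Delta-1}}.$$
So $M_\Delta$ and $r_\Delta M_\Delta$ are both nondecreasing, contrary to the hypothesis of (ii). ∎

### C Proof of Theorems 3 and 4

*Proof of Theorem 3.* Let $t_1<\cdots<t_k$ be the treated times in $\mathcal J$. We may assume $k\ge1$. Let $Q_j=\{t_j,\ldots,t_j+\Delta-1\}$. Let $\omega_0$ be the event path under $(\bar A_{t_1-1},\bar0)$, and $\omega_j$ the event path under $(\bar A_{t_j},\bar0)$. Write $y(Q,\omega)$ for the indicator that $\omega$ has an event in $Q$. No treatment occurs between $t_{j-1}$ and $t_j$, so
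$$\tau_{t_j}=y(Q_j,\omega_j)-y(Q_j,\omega_{j-1}).$$

Call $Q_j$ inert if it contains a time at which an event occurs under every treatment sequence. Inert windows contribute zero. Divide the other indices into maximal runs of consecutive values. Windows from different runs are disjoint. Indeed, if $i<j<l$ and $Q_i$ meets $Q_l$, then $Q_j\subset Q_i\cup Q_l$, so $Q_j$ can be inert only if $Q_i$ or $Q_l$ is.

It therefore suffices to treat one run, which we relabel $1,\ldots,k$. Rearranging the sum gives
$$\sum_{j=1}^k\tau_{t_j}=y(Q_k,\omega_k)-y(Q_1,\omega_0)+\sum_{j<k}\{y(Q_j,\omega_j)-y(Q_{j+1},\omega_j)\}.\tag{5}$$
Let $m(Q)$ count the modifiable times in $Q$. In these windows every event, on any path, occurs at a modifiable time. Hence
$$-m(Q_1)-\sum_{j<k}m(Q_{j+1}\setminus Q_j)\le\sum_{j=1}^k\tau_{t_j}\le m(Q_k)+\sum_{j<k}m(Q_j\setminus Q_{j+1}).$$
The $Q_j$ are intervals of equal length in increasing order, so the sets on each side partition $\bigcup_jQ_j$. The sum is thus at most $m(\bigcup_jQ_j)$ in absolute value. ∎

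*Proof of Remark 6.* Identity (5) holds for the full list $t_1,\ldots,t_k$ with $y(Q,\omega)$ replaced by $\varphi(\sum_{s\in Q}\omega_s)$. If $\varphi$ is 1-Lipschitz, its right side is at most $\Delta+\sum_{j<k}|Q_j\setminus Q_{j+1}|=|\bigcup_jQ_j|$ in absolute value. This has mean at most $(T+\Delta)(1-q^\Delta)$. For $\varphi(z)=\int_0^z\operatorname{sign}d(x)\,dx$, the left side has mean $pT\int_0^\Delta|d(x)|\,dx$. ∎

*Proof of Theorem 4.* By (1), we may use any potential outcomes that generate the observed distribution. Let $\lambda_s(H_s,A_s)$ be a version of the hazard that satisfies Assumption 3 everywhere. Take uniform variables $U_s$ on $(0,1)$, independent of one another, of $X_1$ and of the treatments. Under each treatment sequence, set
$$R_s(\bar a)=\mathbb 1\big[U_s\le\lambda_s\{H_s(\bar a),a_s\}\big],\tag{6}$$
and draw the rest of $X_{s+1}$ from its conditional distribution using further independent randomness.

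A time $s$ is modifiable only if $\ell_s<U_s\le(1+\delta)\ell_s$. Independently of this event, it lies in a treated window with probability at most $1-q^\Delta$. By Theorem 3,
$$pT|\mu_1-\mu_0|=\Big|E\sum_{t=1}^TA_t\tau_t\Big|\le(1-q^\Delta)\,\delta\sum_{s=1}^{T+\Delta-1}E(\ell_s).$$
Also $R_s(\bar a)\ge\mathbb 1(U_s\le\ell_s)$, so $T\min(\mu_0,\mu_1)$ is at least the denominator of $\kappa$. Hence $|\mu_1-\mu_0|\le\kappa\delta c\min(\mu_0,\mu_1)$, which is (2). The bound on $\kappa$ follows from $1-(1-\ell)^\Delta\ge\ell\Delta/(1+\ell\Delta)$.

Under $P_\eta$ we have $\mu_1=1-(1-\ell)^\Delta\le\ell\Delta$. In the control excursion at $t$, the $k$th time of the window has the higher hazard exactly when the $\Delta-k$ treatments preceding $t$ are all zero. The number $J$ of such times has mean $\sum_{k=1}^\Delta q^{\Delta-k}=c\Delta$. With $\ell'=(1+\eta)\ell$,
$$\mu_0-\mu_1=E\big[(1-\ell)^{\Delta-J}\{(1-\ell)^J-(1-\ell')^J\}\big]\ge\eta\ell(1-\ell')^{\Delta-1}E(J).$$
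Dividing by $\mu_1$ gives (3). ∎

### D Proof of Theorem 5

We use construction (6) and put $v=(1-u)/u$. Divide $\{1,\ldots,T\}$ into consecutive blocks $\mathcal J_b$ of length $\Delta$, the last possibly shorter. There are at most $2T/\Delta$ blocks. Let $\mathcal E_b$ be the union of the windows that start in $\mathcal J_b$, so that $|\mathcal E_b|\le2\Delta$. Let $\mathcal F_b$ be generated by the history and the uniforms $U_s$ preceding the randomization at time $(b-1)\Delta+1$.

**Lemma D.1.** If each $Z_b$ is $\mathcal F_{b+2}$-measurable, then
$$E\Big(\sum_bZ_b\Big)^2\le6\sum_bE(Z_b^2)+2\Big\{\sum_b\|E(Z_b\mid\mathcal F_b)\|_\infty\Big\}^2.$$

*Proof.* The variables $Z_b-E(Z_b\mid\mathcal F_b)$ are orthogonal when their indices differ by at least two. Their sum therefore has second moment at most $3\sum_bE(Z_b^2)$. Now use $(x+y)^2\le2x^2+2y^2$. ∎

**Lemma D.2.** Under the conditions of Theorem 5,
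$$\frac{\operatorname{Var}(\hat\mu_1-\hat\mu_0)}{(\ell\Delta)^2}\lesssim c^2\Big\{\frac{\delta^2}n+\frac1{Nu(1-u)}\Big\},\qquad\frac{\operatorname{Var}(\hat\mu_0)}{(\ell\Delta)^2}\lesssim\frac1n+\frac1{Nu}.$$

*Proof.* For $s\in\mathcal E_b$, define the interval
$$\mathcal J_b(s)=\{t\in\mathcal J_b:\ s-\Delta<t\le s,\ R_t=\cdots=R_{s-1}=0\}.$$
Since $A_t-p(1-A_t)/q=1-(1-A_t)/q$, we have
$$pT(\hat\mu_1-\hat\mu_0)=\mathbb P_n\sum_bD_b,\qquad T\hat\mu_0=\mathbb P_n\sum_bC_b,$$
where
$$D_b=\sum_{s\in\mathcal E_b}R_s\sum_{t\in\mathcal J_b(s)}(W_{t+1,s}-W_{t,s}),\qquad C_b=\sum_{s\in\mathcal E_b}R_s\sum_{t\in\mathcal J_b(s)}W_{t,s}.$$

The sequence $W_{s-k+1,s}-1$, for $0\le k\le\min(\Delta,s)$, is a martingale in $k$ with second moments at most $v$. Let $\Gamma_s$ be its largest absolute value. Doob's inequality gives $E(\Gamma_s^2)\le4v$, and hence $E(1+\Gamma_s)^2\le8/u$. The inner sum in $D_b$ telescopes, so it is at most $2\Gamma_s$ in absolute value. The inner sum in $C_b$ is at most $\Delta(1+\Gamma_s)$.

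We have $R_s\le\mathbb 1(U_s\le2\ell)$. The count $L_b=\sum_{s\in\mathcal E_b}\mathbb 1(U_s\le2\ell)$ is binomial with mean at most $4\ell\Delta\le1$, so $E(L_b^2)\le8\ell\Delta$. The $\Gamma_s$ are independent of the uniforms. Conditioning on the uniforms and applying Minkowski's inequality gives
$$E(D_b^2)\lesssim v\ell\Delta,\qquad E(C_b^2)\lesssim\ell\Delta^3/u.$$

The argument for (1) also applies given $\mathcal F_b$, and shows that $E(D_b\mid\mathcal F_b)=E(\sum_{t\in\mathcal J_b}A_t\tau_t\mid\mathcal F_b)$. The treatments and uniforms at times in $\mathcal E_b$ are independent of $\mathcal F_b$. Applying Theorem 3 to $\mathcal J_b$ therefore gives
$$|E(D_b\mid\mathcal F_b)|\le2\Delta\delta\ell(1-u).\tag{7}$$
Each conditional window risk is at most $2\ell\Delta$, so $0\le E(C_b\mid\mathcal F_b)\le2\ell\Delta^2$. By Lemma D.1,
$$E\Big(\sum_bD_b\Big)^2\lesssim T\ell v+\{T\ell\delta(1-u)\}^2,\qquad E\Big(\sum_bC_b\Big)^2\lesssim\frac{T\ell\Delta^2}u+(T\ell\Delta)^2.$$
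Divide these by $n(pT\ell\Delta)^2$ and $n(T\ell\Delta)^2$, respectively, and use $p\Delta=(1-u)/c$. ∎

*Upper bound.* Here $\kappa\le5/2$ and $\mu_0\ge4\ell\Delta/5$. With $r=e^\beta$, Theorem 4 gives $|\beta|\le3\delta c$ and $|r-1|\le3\delta c$. The truncated estimator thus errs by at most $6\delta c$, which gives the first term of the minimum.

The truncated logarithm is Lipschitz on $[0,\infty)$ with constant $e^3$. Moreover,
$$\frac{\hat\mu_1}{\hat\mu_0}-r=\frac{\{\hat\mu_1-\hat\mu_0-(\mu_1-\mu_0)\}-(r-1)(\hat\mu_0-\mu_0)}{\hat\mu_0}.\tag{8}$$
Use (8) on the event $\hat\mu_0\ge\mu_0/2$. On its complement, which has probability at most $4\operatorname{Var}(\hat\mu_0)/\mu_0^2$, use the bound $6\delta c$. The mean squared error is then at most an absolute constant times
$$\{\operatorname{Var}(\hat\mu_1-\hat\mu_0)+\delta^2c^2\operatorname{Var}(\hat\mu_0)\}/\mu_0^2.$$
Lemma D.2 gives the second term of the minimum.

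*Lower bound.* We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of the full sample have Kullback–Leibler divergence at most one, then the minimax risk is at least an absolute constant times the squared difference of their parameters. We also use that the divergence of Bernoulli$(x)$ from Bernoulli$(y)$ is at most $(x-y)^2/\{y(1-y)\}$.

First compare $P_\eta$ with the constant hazards $\ell$ and $(1+\eta)\ell$, keeping the law of $X_1$. Both constant hazards have $\beta=0$. At each time, $P_\eta$ differs from them with probabilities $u$ and $1-u$, respectively. By the chain rule, the smaller of the two full-sample divergences is at most
$$4N\eta^2\min(u,1-u)\le8N\eta^2u(1-u).$$
Under $P_\eta$, (3) gives $|\beta|\ge\log(1+\eta c/2)\ge\eta c/4$. Taking $\eta^2=\min[\delta^2,1/\{8Nu(1-u)\}]$ yields a lower bound of order $c^2\min[\delta^2,1/\{Nu(1-u)\}]$.

Next, add a Bernoulli$(\theta)$ type to $X_1$. Individuals of type 1 follow $P_\delta$, and the others have constant hazard $\ell$. Both types have the same $\mu_1$. So $\beta=-\log(1+\theta x)$ for a number $x$ that satisfies $\delta c/2\le x\le3$ by Theorem 4. The values $\theta=1/2+1/(4\sqrt n)$ and $\theta=1/2$ give full-sample divergence at most $1/4$, and their parameters differ by at least $\delta c/(32\sqrt n)$. This yields a lower bound of order $c^2\delta^2/n$.

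The larger of the two lower bounds has the order claimed. ∎

### E Proof of Theorem 6

*Proof of (i).* Constants may now depend on $u_0$. Note that $N\to\infty$. Let $B_s=\mathbb 1(U_s\le\ell)$ and
$$D_b^\circ=\sum_{s\in\mathcal E_b}B_s\sum_{t\in\mathcal J_b,\ s-\Delta<t\le s}(W_{t+1,s}-W_{t,s}).$$
Then $E(D_b^\circ\mid\mathcal F_b)=0$. The telescoped inner sums are at most $1/u$ in absolute value, so $|D_b-D_b^\circ|\le2L_b/u$. Moreover $D_b=D_b^\circ$ unless $L_b\ge2$ or some $s\in\mathcal E_b$ has $\ell<U_s\le(1+\delta)\ell$. Hence
$$E(D_b-D_b^\circ)^2=O\{(\ell\Delta)^2+\delta\ell\Delta\}.$$
By Lemma D.1 and (7), the sum of $D_b-D^\circ_b$ over all blocks and individuals has variance
$$O\{N(\ell\Delta+\delta+\delta^2N/n)\}=o(N).\tag{9}$$

We can write $\sum_bD_b^\circ=\sum_sB_s\xi_s$, where
$$\xi_s=W_{\min(s,T)+1,s}-W_{\max(1,s-\Delta+1),s}.$$
The $\xi_s$ are bounded and have mean zero, and they are independent at lags of $\Delta$ or more. Also $E(\xi_s^2)=v$ for $\Delta\le s\le T$. Summing over individuals and times, $\ell\sum\xi_s$ has variance $O(N\ell\Delta)=o(N)$, and $\sum\xi_s^2/(nTv)\to1$ in probability.

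Given the treatments, $\sum(B_s-\ell)\xi_s$ is a sum of independent, bounded, centered variables with variance $Nv\{1+o_p(1)\}$. The Lindeberg theorem, (9) and the identity $\sqrt{Nv}/(npT)=\ell\Delta\sigma$ now give
$$\frac{\hat\mu_1-\hat\mu_0-(\mu_1-\mu_0)}{\ell\Delta\sigma}\to \mathcal N(0,1).$$

We have $\mu_0/(\ell\Delta)\to1$, and Lemma D.2 gives $\hat\mu_0/\mu_0\to1$ in probability. Also $r-1=O(\delta c)=O(\sigma)$ and $\sigma\to0$. Equation (8) and the delta method prove asymptotic normality of $\hat\beta$.

Finally, $\delta c/\sigma\to\gamma\sqrt{u_0(1-u_0)}$. By Theorem 4, $|\beta|\le\delta c\{1+o(1)\}$ throughout the class, and $\beta=-\delta c\{1+o(1)\}$ under $P_\delta$. The statements on level and power follow. ∎

*Proof of (ii).* Given the alternative $P$, define $P^0$ by replacing the hazard with $\bar\ell=(1+\delta/2)\ell$. Keep the protocol, the law of $X_1$, and the law of $X_{s+1}$ given $(H_s,A_s,R_s)$. Write the hazard under $P$ as $\bar\ell(1+x_s)$, so that $|x_s|\le\delta/2$.

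At each time append an artificial observation. Given the past, it is independent of $R_s$, standard normal under $P^0$, and normal with mean $\theta_s$ and variance one under $P$, where $\theta_s^2=\bar\ell(\delta^2/4-x_s^2)$. A test is free to ignore these observations, so it suffices to bound the power in the enlarged experiment. Let $\Lambda$ be its likelihood ratio.

Fix $\zeta\in(0,1)$. Under $P^0$, the conditional $\zeta$th moment of the factor of $\Lambda$ contributed by one time point is
$$\Big\{\bar\ell(1+x_s)^\zeta+(1-\bar\ell)\Big(1-\frac{\bar\ell x_s}{1-\bar\ell}\Big)^\zeta\Big\}e^{-\zeta(1-\zeta)\theta_s^2/2}=\exp\Big[-\frac{\zeta(1-\zeta)}8\,\delta^2\ell\,\{1+O(\delta+\ell)\}\Big].$$
This follows by Taylor expansion, uniformly over histories. Iterating over the $n(T+\Delta-1)$ time points gives
$$E^0(\Lambda^\zeta)\to\exp\{-\zeta(1-\zeta)\gamma^2/8\}.$$
The limit is the moment generating function of $Z\sim \mathcal N(-\gamma^2/8,\gamma^2/4)$. Convergence of moment generating functions to that of a given law on an open interval, which need not contain zero, implies convergence in distribution (Mukherjea et al., 2006). Thus $\log\Lambda\to Z$ in distribution under $P^0$.

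For a test $\phi$ and any $k>0$, we have $\phi\Lambda\le k\phi+\Lambda-\min(\Lambda,k)$. Since $E^0(\Lambda)=E(e^Z)=1$,
$$\limsup E^0(\phi\Lambda)\le k\alpha+E(e^Z-k)_+.$$
Choose $k$ with $\Pr(e^Z>k)=\alpha$. The right side is then $E\{e^Z\mathbb 1(e^Z>k)\}=\Phi(\gamma/2-z_\alpha)$. ∎
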